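# Short-Term-Fair Random Access: How Much History a Learned Access Policy Needs at High Throughput

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many learning-based random access schemes, each node decides from its last $H$ actions and rewards, and $H$ is chosen by trial. This paper determines how large $H$ must be. We consider $n$ saturated nodes on a collision channel, running time-invariant, possibly randomized policies designed with knowledge of $n$. The goal is a steady-state throughput of at least a fixed $\lambda<1$, with an expected Jain index tending to 1 over windows of only $n/\lambda$ slots. If all nodes share one policy and $\lambda>6/7$, the minimum history length is $(1+o(1))\log_2 n/(1-\lambda)$, with local and global rewards alike. The previously known sufficient length was $n-1$. The saving comes from letting nodes store their state in their own colliding transmissions. If nodes may have different policies and $\lambda>12/13$, the minimum is $\Theta(\log n)$ with local rewards and $\Theta(\log\log n)$ with global rewards. Finally, for shared policies with global rewards and a fixed fairness level, the least throughput loss is $\Theta(\min\{\log n/H,\ n/T\})$, provided that the window $T$ is at least a large multiple of $n$ and $H$ is at most a small multiple of $n$.

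## I. Introduction

In a random access network, nodes share a channel without a scheduler. High throughput is easy to obtain if one node may keep the channel, and fairness is easy to obtain if most slots may be wasted. The difficulty is to have both over short time windows. Reinforcement learning has become a common way of searching for access strategies that do so.

### A. Throughput-Fairness Tradeoff of Learning-Based Access

Zhao and Dai [1] analyzed two stateless bandit schemes. In MTOA-L a node is rewarded for its own success, and in MTOA-G for any success in the network. Both approach throughput 1 by letting a successful node hold the channel. The cost in fairness is large. By the formulas in [1], MTOA-G at throughput 0.95 needs a window of about $3400n$ slots to reach a Jain index of 0.99, whereas time division (TDMA) needs $n$ slots. MTOA-L does worse, which [1] attributes to its local reward. A later bandit design [2] avoids long holding times, but its throughput is near $e^{-1}$.

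A second family of schemes gives each node a state, consisting of its recent observations, and maps it to an action by a neural network [3], [4]. As noted in [1], long histories make this approach expensive. Once trained, such a scheme is a protocol with $H$-slot memory in the sense of Park and van der Schaar [5]. They showed that $H=1$ allows throughput near 1 with long delays, and that $H=n-1$ suffices for TDMA.

To our knowledge, no sublinear history length was known to give near-TDMA performance, and no lower bound on the history length covered all policies. Two basic questions have therefore been open. How much history does a node need? And is a global reward inherently more useful than a local one?

### B. Collisions as Memory: The Minimum History Length

A linear history may look unavoidable, since a node that has been silent for $H$ slots has forgotten its place in the schedule. But a waiting node need not be silent. In a slot that is already lost, every node can transmit or not as it pleases, and its choice stays in its history for $H$ slots. One lost slot thus gives each of the $n$ nodes one bit of private memory.

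We build two schemes on this observation and prove matching lower bounds for all randomized policies. Table I shows the result. The global reward gives no first-order gain to nodes that share a policy. It gives an exponential gain to nodes with individual policies, such as centralized training can supply.

**Table I.** Minimum history length, as $n\to\infty$, for a fixed throughput $\lambda$ and an expected Jain index tending to 1 over $\lceil n/\lambda\rceil$ slots.

| | Local rewards | Global rewards |
|---|---|---|
| Shared policy, $\frac67<\lambda<1$ | $(1+o(1))\dfrac{\log_2 n}{1-\lambda}$ | $(1+o(1))\dfrac{\log_2 n}{1-\lambda}$ |
| Individual policies, $\frac{12}{13}<\lambda<1$ | $\Theta(\log n)$ | $\Theta(\log\log n)$ |

These results describe what a fixed policy can achieve with saturated queues, known $n$ and error-free rewards. We do not claim that a particular training algorithm finds such a policy. Nodes that keep counters or changing weights besides their history lie outside the model.

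Several ingredients have precedents. Using one's own actions as memory is known in repeated games with bounded recall [6], [7] and in reinforcement learning [8]. Deliberate collisions are used for communication in multi-player bandits [9]. Keeping a periodic slot after a success is a standard way to acquire a schedule [10], [11]. Our lower bounds use Molle's device of revealing two colliding nodes [12], a Markov chain estimate in the spirit of [13], and a Fourier bound for branching programs [14].

Section II gives the model. Section III presents the two schemes, and Section IV the lower bounds. Section V combines them, and Section VI concludes.

## II. System Model

There are $n$ saturated nodes and one receiver, and time is slotted. Let $a_{i,t}=1$ if Node $i$ transmits in slot $t$, and $a_{i,t}=0$ otherwise. Slot $t$ is *successful*, written $r_t=1$, if exactly one node transmits. Otherwise it is *lost*, and $r_t=0$.

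### A. History-Based Policies

As in [1], the *local reward* of Node $i$ is $a_{i,t}r_t$ and its *global reward* is $r_t$. Its *history* is the list of its last $H\ge1$ pairs (action, reward). There are $3^H$ histories with local rewards and $4^H$ with global rewards.

A *policy* $\pi_i$ maps each history to a transmission probability. It may depend on $n$ and on the design targets, but not on time. Nodes use independent coins. The policy is *shared* if all $\pi_i$ are equal. Policies that are allowed to differ are called *individual*. A policy for local rewards can also be run with global rewards.

The $n$ histories form a finite Markov chain. A *steady state* is any stationary distribution of this chain. Its throughput is $\hat\lambda=\Pr\{r_t=1\}$ and its loss is $\varepsilon=1-\hat\lambda$.

### B. Short-Term Fairness

Let $x_i$ be the number of successes of Node $i$ in a window of $T$ slots. The Jain index [15] is
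$$J_T=\frac{(\sum_i x_i)^2}{n\sum_i x_i^2},$$
with $J_T=0$ if there is no success. Node $i$ is *served* if $x_i>0$. If $N$ nodes are served, the Cauchy–Schwarz inequality gives
$$nJ_T\le N. \tag{1}$$
Hence $n\,\mathbb EJ_T\le\hat\lambda T$. At throughput $\lambda$, the index cannot approach 1 in windows asymptotically shorter than $n/\lambda$.

**Definition.** Fix $\lambda\in(0,1)$. A sequence of schemes indexed by $n$, each in a steady state, is *$\lambda$-fair* if $\hat\lambda\ge\lambda$ for all large $n$ and $\mathbb EJ_T\to1$ for $T=\lceil n/\lambda\rceil$.

The following criterion will be used twice.

**(C)** Let $T=\lceil n/\lambda\rceil$. If every window holds $(1+o(1))n$ successes, and consecutive successes of each node are at least $(1-o(1))T$ slots apart, then $J_T\to1$.

Indeed, no node succeeds three times in a window, and a node that succeeds twice does so first within the initial $o(n)$ slots. So $\sum_i x_i^2=\sum_i x_i+o(n)$.

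## III. Collision-Memory Access

In collision-memory access (CMA), a node divides time into frames of $F$ slots. A frame consists of a header, in which the node writes its state, and a data part, in which it transmits at most once.

### A. Headers

We write actions as bits. To store a payload of $\nu$ bits, put $\ell=\lceil\sqrt\nu\rceil+2$. The header consists of:

1. the *marker* $1^\ell0$;
2. the payload, cut into $\lceil\nu/(\ell-1)\rceil$ blocks of at most $\ell-1$ bits, each followed by a 0;
3. a *closing bit* 1.

Its length is
$$b=\nu+\ell+2+\lceil\nu/(\ell-1)\rceil=\nu+O(\sqrt\nu).$$
Since $\ell\ge3$, the word $1^\ell0$ occurs only at the start of a frame. A node can therefore locate its frame boundaries from its own actions.

### B. CMA-L: A Shared Policy With Local Rewards

Let $k=\lceil\log_2n\rceil$ and $\nu=k+2$. The data part has $D$ slots, where $b\le D\le n$. Put
$$F=b+D,\qquad H=F+\ell,\qquad P=nF.$$

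The *script* is the following action sequence. After an infinite silence, it runs through frames $f=0,1,2,\dots$. Frame $f$ has the counter $c=f\bmod n$, the status bit $\sigma=\mathbf 1\{f\ge n\}$ and the flag $z=\mathbf 1\{c\ne0\}$. Its payload is $\sigma$, then $z$, then the complements of the $k$ binary digits of $c$, least significant first. The script transmits in data slot $j\in\{0,\dots,D-1\}$ if and only if $c=\lfloor jn/D\rfloor$.

A *script word* is a nonzero word formed by $H$ consecutive actions of the script, possibly overlapping the initial silence.

**CMA-L.** Each node looks at its last $H$ actions.

1. If they are all 0, it starts the script with probability $p=P^{-6}$, and otherwise stays silent.
2. If they form a script word, it takes the next action of the script, with one exception. Suppose that a frame has just ended and contained a failed data transmission. Then the node *quits*, by staying silent, with probability 1 if that frame had $\sigma=0$, and with probability $\gamma=P^{-3}$ if it had $\sigma=1$.
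3. Otherwise it stays silent.

**Theorem 1.** *For $b\le D\le n$, CMA-L is a well-defined shared policy with local rewards. It has a periodic steady state in which*

1. *the throughput is $D/F$;*
2. *the time between consecutive successes of a node is within $2F$ of $nF/D$;*
3. *in every window, the success counts of any two nodes differ by at most 3.*

*For all sufficiently large $n$, such a schedule is reached from any initial histories in $O(P^8)$ expected slots, and is never left.*

*For fixed $\lambda\in[1/2,1)$, the choice $D=\lceil\lambda b/(1-\lambda)\rceil$ makes CMA-L $\lambda$-fair with*
$$H=\frac{\log_2n+O(\sqrt{\log n})}{1-\lambda}.$$

*Proof:* See Appendix A.

For example, with $n=10^6$ we have $b=35$. A history of 707 slots then sustains throughput 0.95 and serves every node once every $n/0.95\pm1400$ slots. The nodes need neither identifiers nor a common frame clock. The bound on the convergence time is polynomial but large, and we have not optimized it.

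### C. CMA-G: Individual Policies With Global Rewards

With individual policies, an address can be built into each policy. A node then need not remember its position in the schedule. It only has to remember how much of its address has just been announced.

Fix $\lambda$. Let $k=\lceil\log_2n\rceil$, and use headers with $\nu=\lceil\log_2(k+1)\rceil$. Put
$$D=\left\lceil\frac{\lambda(b+1)+1}{1-\lambda}\right\rceil,\qquad F=b+D+1,\qquad H=2F.$$
Split the nodes as evenly as possible into $m=\lceil n/D\rceil$ groups, numbered $0,\dots,m-1$, each with a leader.

For every $1\le m\le2^k$ there is a binary sequence $(y_g)_{g\in\mathbb Z}$ of period $m$ whose $m$ windows of length $k$ are distinct [16]. The *address* of group $g$ is $(y_{g-k},\dots,y_{g-1})$.

**CMA-G.** In frame $f=0,1,2,\dots$:

1. Each node writes in its header the largest $\mu\le k$ such that $(y_{f-\mu},\dots,y_{f-1})$ is a prefix of its address.
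2. The group with $\mu=k$ uses the $D+1$ data slots. Its leader transmits in the first if $y_f=1$ and in the second if $y_f=0$. Each other member has its own slot among the rest.
3. Every node reads $y_f$ as the global reward of the first data slot.

**Theorem 2.** *Fix $\lambda\in(0,1)$. For large $n$, CMA-G is realized by deterministic individual policies with global rewards, started together from all-zero histories. It is $\lambda$-fair with*
$$H=(2+o(1))\frac{\log_2\log_2n}{1-\lambda}.$$

*Proof:* See Appendix B.

## IV. A Unified Lower-Bound Framework

A lower bound must deal with randomization, which can separate nodes that have the same history. We first show that randomization of this kind has to be paid for in lost slots.

### A. Predictability of First Successes

Fix arbitrary policies and initial histories, and run the network for $T$ slots. Given the resulting sequence $r_1,\dots,r_T$, define the *replica* of Node $i$ as follows. It starts from the initial history of Node $i$ and runs $\pi_i$ with fresh coins. After taking action $a$ in slot $t$, it receives the reward $ar_t$ (local) or $r_t$ (global). It does not affect the channel.

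For a served node, let $t_i$ be the slot of its first success. With the network's run held fixed, put
$$w_i=\Pr\{\text{the replica transmits in slot }t_i\text{ and in no earlier successful slot}\}.$$

**Lemma 1.** *Let $L$ be the number of lost slots. For all policies and initial histories,*
$$\mathbb E\sum_{i\text{ served}}(1-w_i)\le6\,\mathbb EL. \tag{2}$$

*Proof:* See Appendix C.

When few slots are lost, most first successes can therefore be predicted from the reward sequence. It remains to bound the number of nodes for which $w_i$ can be large.

### B. Shared Policies

**Theorem 3.** *Consider any shared policy, with local or global rewards, in any steady state. For all integers $T,\kappa\ge1$, with $K=H+2^{\kappa-1}$,*
$$\mathbb EJ_T\le\frac Kn+\varepsilon\left(\frac H\kappa+\frac{6T}n\right), \tag{3}$$
$$\mathbb EJ_T\le\frac{K+H}n+\max\left\{6,\ \frac H\kappa-1\right\}\frac{\varepsilon T}n. \tag{4}$$

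*Proof:* See Appendix D.

With $\varepsilon=0$ and $\kappa=1$, (3) gives $\mathbb EJ_T\le(H+1)/n$. So for shared policies with these rewards, the length $n-1$ in [5] cannot be reduced at throughput exactly 1. By Theorem 1, any fixed positive loss reduces it exponentially.

### C. Individual Policies

**Theorem 4.** *Let $n\le T=O(n)$. Suppose that either*

1. *rewards are local and $3^H\le n^{1/10}$, or*
2. *rewards are global and $4^H\le(\log_2n)^{2/5}$.*

*Then, uniformly over all individual policies and steady states, as $n\to\infty$,*
$$\mathbb EJ_T\le\frac{12\,\varepsilon T}n+o(1). \tag{5}$$

*Proof:* See Appendix E.

The two cases hold for different reasons. With local rewards, a node learns nothing before it succeeds, and a small autonomous Markov chain cannot time a distant slot. With global rewards, there are too few essentially different policies for $n$ nodes to be addressed separately.

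## V. Minimum History Length and Throughput-Fairness Tradeoff

### A. Comparison of Local and Global Rewards

**Theorem 5.**

1. *Fix $\lambda\in(6/7,1)$. The minimum history length of a $\lambda$-fair scheme with a shared policy is $(1+o(1))\log_2n/(1-\lambda)$, for both local and global rewards.*
2. *Fix $\lambda\in(12/13,1)$. The minimum history length of a $\lambda$-fair scheme with individual policies is $\Theta(\log n)$ for local rewards and $\Theta(\log\log n)$ for global rewards. The implied constants may depend on $\lambda$.*

*Proof:* See Appendix F.

The constant in part 1 has a simple meaning. A history contains $(1-\lambda)H$ lost slots on average, each stores one bit, and $\log_2n$ bits are needed to tell the nodes apart.

### B. Optimal Tradeoff for a Given History Length

Let $\varepsilon^*(n,H,T,J)$ be the infimum of the loss over all shared policies with global rewards and history length $H$, and all their steady states with $\mathbb EJ_T\ge J$.

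**Theorem 6.** *For each $J\in(0,1)$ there is a constant $C$ such that, for all large $n$, all $T\ge Cn$ and all $1\le H\le Jn/4$,*
$$\varepsilon^*(n,H,T,J)=\Theta\left(\min\left\{\frac{\log n}H,\ \frac nT\right\}\right).$$
*The implied constants depend only on $J$.*

*Proof:* See Appendix F.

The term $n/T$ is the cost of handing the channel over by contention, and is the order found for MTOA-G in [1]. The term $\log n/H$ is the cost of remembering a schedule. In the range of Theorem 6, a longer history improves the loss by at most a constant factor until $H$ reaches the order of $(T/n)\log n$. Beyond that point the loss falls as $1/H$.

## VI. Conclusion

For saturated networks of known size and a fixed throughput close to 1, we have determined how much history a time-invariant policy needs to be fair over the shortest possible window. A shared policy needs asymptotically $\log_2n/(1-\lambda)$ slots with either reward. Individual policies need order $\log n$ slots with local rewards and order $\log\log n$ with global rewards.

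The schemes spend energy on deliberate collisions, and the convergence bound for CMA-L is far from practical. We have not determined the leading constants for individual policies, or how far the thresholds $6/7$ and $12/13$ can be lowered. It is also open whether a training algorithm can be led to discover collision memory.

## Appendix A: Proof of Theorem 1

*1) The policy is well defined.* We show that a script word determines the number $\phi\in\{0,\dots,F-1\}$ of elapsed slots in the current frame, and that frame's $(\sigma,c)$.

Any $H=F+\ell$ consecutive slots after the start of the script contain a whole marker. So a script word without a marker has the form $0\cdots01^j$ with $1\le j\le\ell$, and belongs to frame 0. In every other script word, a marker determines $\phi$. The word then contains positions $0,\dots,\phi-1$ of the current frame and positions $\phi,\dots,F-1$ of the previous one.

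If $\phi\ge b$, the current payload is visible. If $\phi<b$, the position of the previous closing bit is visible, and it holds 0 exactly when the current frame is frame 0. For later frames there are three cases.

- The new $z$ is not yet written. Then the old counter is visible and determines $c$. The new $\sigma$ is either visible or determined by the old $\sigma$ and the old counter.
- The new $z$ is 0. Then $c=0$, and $\sigma$ is visible.
- The new $z$ is 1. Then $\sigma$ is visible, and for some $j$ the word shows $c\bmod2^j$ and $\lfloor(c-1)/2^j\rfloor$. The first number gives $(c-1)\bmod2^j$, so $c$ is determined.

When $\phi=0$, the whole previous frame is in the history. So the quitting rule also depends only on the history.

Call a node *active* if its last $H$ actions form a script word, and *asleep* if they are all 0. After a node quits, its word ends in 0. The word either has no marker, or has a 0 exactly $F$ slots after the start of a marker. It is therefore not a script word, and the node stays silent until it is asleep, at most $H$ slots later. Likewise, a node with any other initial word becomes active or asleep within $H$ slots.

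*2) Convergence.* The *offset* of an active node is the starting time, modulo $P$, of its frames with $c=0$. Two active nodes are *compatible* if their offsets are distinct and congruent modulo $F$. Compatible nodes have aligned headers and different counters, so they never disturb each other's data transmissions. Conversely:

**(I)** If Nodes $i$ and $j$ are incompatible and both follow the script during $n$ consecutive frames of Node $i$, then a data transmission of Node $i$ fails in those frames.

This is clear for equal offsets. Otherwise the frames of Node $j$ start at some position $\delta\in\{1,\dots,F-1\}$ of the frames of Node $i$. Node $j$ always transmits at positions $\delta$ and $\delta+b-1$ modulo $F$. If $\delta\ge b$, the first is a data position of Node $i$. If $\delta<b$, the second is, because $F\ge2b$. Node $i$ uses every data position once in $n$ frames, which proves (I).

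Call a configuration *clean* if every node is asleep or active with $\sigma=1$, the active nodes are pairwise compatible, and no active node has a failed data transmission in its history. A clean configuration with $n$ active nodes stays so forever. We show that one is reached within $P^8$ slots with probability $1-o(1)$, uniformly over the initial histories. Repeating the argument every $P^8$ slots then bounds the expected time. Note that $F\ge\log_2n\to\infty$.

*Reaching a clean configuration.* Suppress all starts under rule 1 during the first $5P^5$ slots. This changes the run with probability at most $5P^5np=5/F$. After the first $H$ slots, the set of active nodes can then only shrink.

If an incompatible pair exists at the beginning of an interval of $2P$ slots, (I) shows that some node quits in that interval with probability at least $\gamma$. At most $n$ nodes can quit. So after $2P^4$ intervals, an incompatible pair remains with probability at most
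$$\Pr\{\mathrm{Bin}(2P^4,\gamma)\le n\}=o(1),$$
since the binomial has mean $2nF$. Once no such pair remains, no data transmission fails, and the configuration is clean within $3P$ further slots.

*Adding nodes.* Take a clean configuration with a sleeping node. The time to the next start is geometric, with parameter between $p$ and $np$. Its mean is at most $P^6$, and it falls in each residue class modulo $P$ with probability at least $(1-np)^P/P\ge1/(2P)$. At least one offset is compatible with all active nodes, so the newcomer takes such an offset with probability at least $1/(2P)$.

A *trial* consists of this start and the next $2P$ slots. It is *spoiled* if it contains another start, or if a previously active node quits. In an unspoiled trial, a compatible newcomer has no data failure and reaches $\sigma=1$. An incompatible newcomer quits after at most $P$ slots by (I), and falls asleep. In both cases the trial ends in a clean configuration.

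Until a trial is spoiled, the previously active nodes suffer at most $P$ data failures in it. So it is spoiled with probability at most $\gamma P+3Pnp\le2P^{-2}$.

Consider $A=\lceil P^2/\sqrt F\rceil$ trials, stopping early if one is spoiled or ends with all nodes active. Some trial is spoiled with probability $O(F^{-1/2})$. The probability that none is spoiled and a node is still asleep is at most
$$\Pr\{\mathrm{Bin}(A,1/(2P))<n\}=o(1),$$
since this binomial has mean at least $n\sqrt F/2$. The expected duration is $O(AP^6)=o(P^8)$. Markov's inequality completes the proof of convergence.

*3) The final schedule.* In each frame the $n$ counters take all values $0,\dots,n-1$, so every data slot is successful. Each header slot has either no transmitter or at least two. For the counter digits, this holds because each binary digit is 0 for at least half of $0,\dots,n-1$, and $n\ge b\ge4$. So the throughput is $D/F$.

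A node succeeds in the frames $f_0+\lfloor jn/D\rfloor$, in data slot $j\bmod D$, for some $f_0$ and consecutive integers $j$. This gives property 2. In $s$ consecutive frames it succeeds $\lfloor sD/n\rfloor$ or $\lceil sD/n\rceil$ times. A window has at most two incomplete frames, which gives property 3.

For $D=\lceil\lambda b/(1-\lambda)\rceil$ and large $n$, we have $b\le D\le n$, $F=b/(1-\lambda)+O(1)$ and $\lambda\le D/F\le\lambda+1/F$. Criterion (C) applies, and $H=F+\ell$ has the stated value. ∎

## Appendix B: Proof of Theorem 2

As in Appendix A, a node finds its position in the frame from its own actions. It recognizes frame 0 by the silence before it, and its value of $\mu$ for frame 0 is built into its policy.

In a frame $f\ge1$, the history contains all of frame $f-1$, since $H=2F$. It thus shows the old value $\mu$ and the bit $y_{f-1}$. The new value is at most $\mu+1$, and the $\mu$ bits before $y_{f-1}$ form a known prefix of the node's address. So the new value can be computed, as in string matching [17].

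Addresses are distinct, so $\mu=k$ holds exactly for group $f\bmod m$. Its leader's policy contains the bit $y_f$, which depends only on $f\bmod m$. By induction on $f$, the policies produce the described schedule.

For large $n$, each group has between 2 and $D$ members. Members of a group send identical headers, so no header slot is successful. Each node therefore succeeds exactly once every $mF$ slots.

The choice of $D$ gives $\lambda+1/F\le D/F=\lambda+O(1/F)$. The throughput $n/(mF)$ lies between $(D/F)(1-D/n)$ and $D/F$. It is at least $\lambda$ once $D^2\le n$, and it tends to $\lambda$. Criterion (C) applies. Finally, $F=(b+O(1))/(1-\lambda)$ and $b=(1+o(1))\log_2\log_2n$. ∎

## Appendix C: Proof of Lemma 1

*1) Revealing actions.* Let each node draw its coins from a private tape. In each slot, an observer inspects the actions of Nodes $1,2,\dots$ in order, and stops once it has seen two transmitters. Its record determines $r_t$. In a successful slot it inspects every node.

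A given record of slots $1,\dots,t-1$ determines $r_1,\dots,r_{t-1}$. By induction on the slots, this record occurs if and only if each node's tape, run against that sequence, reproduces the node's inspected actions. This is a product event in the tapes.

Conditionally on the record, the actions in slot $t$ are therefore independent. Let $h_{i,t}$ be the conditional probability that Node $i$ transmits. It equals the probability that the replica transmits in slot $t$, given that it has reproduced the earlier inspected actions of Node $i$.

For each slot in which Node $i$ is inspected, let $\rho_{i,t}$ be $h_{i,t}$ if it transmits and $1-h_{i,t}$ if it does not. By the chain rule, $\prod_t\rho_{i,t}$ is the probability that the replica reproduces all inspected actions of Node $i$. For a served node, this event implies the event defining $w_i$. Hence
$$1-w_i\le1-\prod_t\rho_{i,t}\le\sum_t(1-\rho_{i,t}).$$
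Given everything revealed before Node $i$ is inspected in slot $t$, the mean of $1-\rho_{i,t}$ is $2h_{i,t}(1-h_{i,t})$. So (2) follows by summing the next bound over the slots.

*2) One slot.* Suppose that nodes transmit independently with probabilities $h_i$. Let $Z_i$ be the number of transmitters among Nodes $1,\dots,i-1$. Let $q_0$ and $q_2$ be the probabilities of an idle slot and of a collision. We claim that
$$\sum_i\Pr\{Z_i\le1\}\,h_i(1-h_i)\le q_0+3q_2\le3\Pr\{\text{the slot is lost}\}. \tag{6}$$

Summing over the identity of the second transmitter gives $\sum_i\Pr\{Z_i=1\}h_i=q_2$. For the terms with $Z_i=0$, split according to whether a node after Node $i$ transmits. This gives
$$\sum_i\Pr\{Z_i=0\}\,h_i(1-h_i)\le q_0\sum_ih_i+q_2.$$
Every integer $x\ge0$ satisfies $x\le1+\binom x2$. Applying this to the number of transmitters and taking means gives $\sum_ih_i\le1+\sum_{i<j}h_ih_j$. Moreover, $q_0h_ih_j$ is at most the probability that exactly Nodes $i$ and $j$ transmit. So $q_0\sum_ih_i\le q_0+q_2$, and (6) follows. ∎

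## Appendix D: Proof of Theorem 3

Nodes with the same policy and initial history have identically distributed replicas. The events defining their $w_i$ are disjoint, because the slots $t_i$ differ. So their $w_i$ sum to at most 1. If the initial histories take at most $K$ values, Lemma 1 gives
$$\mathbb EN\le K+6\,\mathbb EL \tag{7}$$
for a window of any length.

Call a block of $H$ consecutive slots *light* if fewer than $\kappa$ of them are lost, and *heavy* otherwise. At most $H$ nodes succeed in a block. Every other node is silent in its successful slots, so that node's history is determined by its actions in the lost slots. At the end of a light block, the histories therefore take at most $H+2^{\kappa-1}=K$ values.

By Markov's inequality, the block preceding the window is heavy with probability at most $\varepsilon H/\kappa$. Use $N\le n$ in that case and (7) otherwise. This gives
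$$\mathbb EN\le n\varepsilon H/\kappa+K+6\varepsilon T,$$
and (3) follows from (1).

For (4), cut the window into consecutive blocks of $H$ slots. Let $s$ be the end of the first complete light block, or $s=T$ if there is none. In a heavy block, the number of successes is at most $H/\kappa-1$ times the number of lost slots.

Put $B=\max\{6,H/\kappa-1\}$, and let $L_1$ and $L_2$ count the lost slots up to $s$ and after $s$. At most $H+BL_1$ nodes are served up to $s$. Since $s$ is a stopping time, (7) shows that the expected number served after $s$ is at most $K+6\,\mathbb EL_2$. Hence $\mathbb EN\le K+H+B\varepsilon T$, and (4) follows from (1). ∎

## Appendix E: Proof of Theorem 4

Condition on the initial histories. In both cases we show that, in every run, all but $o(n)$ served nodes satisfy
$$w_i\le\tfrac12+o(1), \tag{8}$$
with uniform error terms. Then $N\le o(n)+(2+o(1))\sum_{i\text{ served}}(1-w_i)$, and (5) follows from (1) and (2).

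### 1) Local rewards

Put $R=\lfloor n^{0.11}\rfloor$, $\Delta=n^{0.23}$, $M=\lceil n^{0.6}\rceil$ and $Q=\lceil n^{0.8}\rceil$.

**Lemma 2.** *Let $X$ be a time-homogeneous Markov chain with $S\le n^{0.1}$ states, and let $\mathcal A$ be a set of states. Let $t\ge2Q$, and let $\mathcal B$ be a set of times. Suppose that for each integer $1\le d\le R$ there is a positive multiple $s\le\Delta$ of $d$ with $t-s\in\mathcal B$. Then, uniformly as $n\to\infty$,*
$$\Pr\{X_t\in\mathcal A\}\le\Pr\{X_{t'}\in\mathcal A\text{ for some }t'\in\mathcal B\}+o(1).$$

*Proof:* Choose $U$ uniformly from $\{0,\dots,Q-1\}$, independently of $X$. We first show that the state $X_U$ usually recurs soon and often.

Cut these $Q$ times into $\lceil Q/R\rceil$ blocks of length at most $R$. In each block, at most $S$ times are the last visit to their state within the block. So $X_U$ recurs within $R$ steps with probability $1-O(S/R)=1-o(1)$. Call a state $v$ *good* if the chain started at $v$ returns within $R$ steps with probability at least $1/2$. By the Markov property and Markov's inequality, $X_U$ is good with probability $1-o(1)$.

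Let $e(v)$ be the probability that the chain started at $v$ returns fewer than $2M$ times in $Q$ steps. At most $2MS$ of the times $0,\dots,Q-1$ are among the last $2M$ visits to their state in that range. Hence $\mathbb E\,e(X_U)\le2MS/Q=o(1)$.

Now fix a good state $v$ and put $\beta=1/(2R)$. Some return time $d\le R$ has probability at least $\beta$. Let $s(v)$ be the multiple of $d$ given by the hypothesis. Build the chain from independent excursions from $v$, which may be infinite. Randomly mark some excursions of length $d$, in such a way that each excursion is marked with probability exactly $\beta$, independently of the others.

Let $G$ be the number of marked excursions before the $M$-th unmarked one. That unmarked excursion ends at time $\tau=\tau_0+dG$, where $\tau_0$ is the total length of the first $M$ unmarked excursions. The variables $\tau_0$ and $G$ are independent. If $\tau$ is finite, the chain restarts from $v$ at time $\tau$. Also,
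$$\Pr\{\tau>Q\}\le\Pr\{G>M\}+e(v)\le\frac\beta{1-\beta}+e(v).$$

The negative binomial variable $G$ is Poisson with random mean $\beta\Gamma/(1-\beta)$, where $\Gamma$ has the $\mathrm{Gamma}(M,1)$ law. For a Poisson variable $Y$ of mean $\theta$, the total variation distance between $Y$ and $Y+1$ is $\frac12\mathbb E|1-Y/\theta|\le1/(2\sqrt\theta)$. Since $\mathbb E\Gamma^{-1}=1/(M-1)$, the distance between $G$ and $G+s(v)/d$ is at most
$$\frac{\Delta}{2\sqrt{\beta(M-1)}}=O(n^{-0.015}).$$

We can therefore couple two chains started at $v$ so that, with probability $1-o(1)$, their restart times satisfy $\tau=\tau'+s(v)$. Let them use the same continuation after restarting. For $0\le u<Q$ we have $t-u>Q$, and so
$$\Pr\nolimits_v\{X_{t-u}\in\mathcal A\}\le\Pr\nolimits_v\{X_{t-u-s(v)}\in\mathcal A\}+e(v)+o(1).$$
Averaging over $(U,X_U)$ gives
$$\Pr\{X_t\in\mathcal A\}\le\Pr\{X_U\text{ is good and }X_{t-s(X_U)}\in\mathcal A\}+o(1).$$
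Since $t-s(v)\in\mathcal B$ for every good $v$, the lemma follows. ∎

Fix a run of the network. Call a successful slot $t$ *exceptional* if $t<2Q$, or if for some $d\le R$ no earlier successful slot within distance $\Delta$ is congruent to $t$ modulo $d$. For a given $d$ and residue, slots of the second kind are more than $\Delta$ apart. So the number of exceptional slots is at most $2Q+R^2(T/\Delta+1)=o(n)$.

Let Node $i$ be served, with $t_i$ not exceptional. Let $X_t$ be the history after slot $t$ of a copy of Node $i$ whose rewards in the window are all 0. This is a time-homogeneous chain with at most $3^H\le n^{0.1}$ states. Let $\mathcal A$ be the set of histories whose last action is 1, and $\mathcal B$ the set of successful slots before $t_i$.

With local rewards, the replica acts as this copy does, up to and including its first transmission in a successful slot. Hence
$$w_i=\Pr\{X_{t_i}\in\mathcal A,\ X_{t'}\notin\mathcal A\text{ for all }t'\in\mathcal B\}.$$
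Lemma 2 gives $w_i\le\Pr\{X_{t_i}\in\mathcal A\}\le1-w_i+o(1)$, which is (8).

### 2) Global rewards

We use the level-one case of a theorem of Chattopadhyay, Hatami, Reingold and Tal [14], also stated as Theorem 3.2 of [18]. An oblivious read-once branching program of width $S$ is a deterministic $S$-state machine that reads its input bits once, in a fixed order, with transitions that may depend on the position.

*There is an absolute constant $C_0$ such that every $f:\{0,1\}^T\to\{0,1\}$, $T\ge2$, computed by such a program satisfies, for uniform $\xi$,*
$$\sum_{u=1}^T\left|\mathbb E\left[f(\xi)(-1)^{\xi_u}\right]\right|\le\Lambda:=(C_0\log T)^S. \tag{9}$$

Put $S=4^H$. Fix the reward sequence, an initial history and a slot $t$. Let $g_t(\pi)$ be the probability that a replica with policy $\pi$ transmits in slot $t$. We bound its derivative in one coordinate $q=\pi(y)$, where $y$ is a history.

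Give each pair (slot, history) its own coin. Let $\delta_u$ be the difference in $g_t$ between forcing the coin of $(u,y)$ to 1 and forcing it to 0. Then $\partial g_t/\partial q=\sum_u\delta_u$, and $|\delta_u|\le1$.

For $q\le1/2$, write the coin of $(u,y)$ as $\xi_u\eta_u$, where $\xi_u$ is a fair bit and $\eta_u$ is an independent bit of mean $2q$. Once all randomness other than $\xi$ is fixed, the action in slot $t$ is computed by a program of width $S$. The average of its $u$-th coefficient in (9) over the fixed randomness is $-q\delta_u$. So $q\sum_u|\delta_u|\le\Lambda$. The case $q\ge1/2$ is symmetric, and therefore
$$\left|\frac{\partial g_t}{\partial q}\right|\le\min\left\{T,\ \frac\Lambda{\min\{q,1-q\}}\right\}.$$

The right side has integral $O(\Lambda\log T)$ over $[0,1]$. So $[0,1]$ can be cut into $O(S\Lambda\log^2T)$ intervals, on each of which the integral is at most $1/(S\log T)$.

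Say that two nodes have the same *type* if they have the same initial history and, at every history, their transmission probabilities lie in the same interval. Changing one coordinate at a time shows that their values of $g_t$ differ by at most $1/\log T$. Since $S\le(\log_2n)^{2/5}$, the number of types is at most
$$S\cdot\big(O(S\Lambda\log^2T)\big)^S=\exp\big(O(S^2\log\log T)\big)=n^{o(1)}.$$

If served Nodes $i$ and $j$ have the same type and $t_i<t_j$, then
$$w_i\le g_{t_i}(\pi_i)\le g_{t_i}(\pi_j)+\frac1{\log T}\le1-w_j+\frac1{\log T}.$$
So at most one node of each type has $w_i>\frac12+\frac1{2\log T}$. This proves (8). ∎

## Appendix F: Proofs of Theorems 5 and 6

*1) Theorem 5.* The upper bounds follow from Theorems 1 and 2. For the lower bounds, let $T=\lceil n/\lambda\rceil$ and recall that $\varepsilon\le1-\lambda$.

Suppose that a shared policy has $H\le(1-\delta)\log_2n/(1-\lambda)$ along a subsequence, for some $\delta>0$. Take $\kappa=\lfloor\log_2n-\log_2\log_2n\rfloor$, so that $K+H=o(n)$. Along the subsequence, (4) gives
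$$\limsup\mathbb EJ_T\le\max\left\{\frac{6(1-\lambda)}\lambda,\ \frac{\lambda-\delta}\lambda\right\}.$$
This is less than 1 for $\lambda>6/7$, so the scheme is not $\lambda$-fair.

For $\lambda>12/13$, the right side of (5) has limit superior less than 1. So for all large $n$, a $\lambda$-fair scheme has $H>\frac1{10}\log_3n$ with local rewards, and $H>\frac15\log_2\log_2n$ with global rewards. ∎

*2) Theorem 6.* Take $\kappa=\lceil\frac12\log_2n\rceil$ in (3). For large $n$ we have $K/n\le J/2$, so
$$\varepsilon\ge\frac{J/2}{2H/\log_2n+6T/n}.$$
This is the lower bound.

To achieve loss $O(n/T)$, use a one-slot policy of the kind studied in [5]. A node transmits with probability $1-\theta$ after its own success, 0 after another node's success, and $1/n$ after a lost slot. Runs of successes have mean length $1/\theta$, and runs of lost slots have mean length at most $e$. So $\varepsilon\le e\theta$.

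The owners of the runs are uniform, independent of one another, and independent of the run lengths. Counting pairs of successes in different runs and in the same run gives $\mathbb E\sum_ix_i^2\le T^2/n+2T/\theta$. For $e\theta<1$, the Cauchy–Schwarz inequality yields
$$\mathbb EJ_T\ge\frac{(\mathbb E\sum_ix_i)^2}{n\,\mathbb E\sum_ix_i^2}\ge\frac{(1-e\theta)^2}{1+2n/(\theta T)}.$$
Take $\theta=\sqrt C\,n/T\le1/\sqrt C$. The right side is then at least $J$ if $C$ is large enough.

If $H<3\log_2n$ and $C\ge3$, then $n/T\le\log_2n/H$, and nothing more is needed. Otherwise use CMA-L with $D=H-\ell-b$, which satisfies $b\le D\le n$ for large $n$. Its loss is $b/(H-\ell)=O(\log n/H)$. The success counts in a window differ by at most 3, and their average is at least $C/2-1$. Hence
$$J_T\ge\frac1{1+9/(C/2-1)^2}\ge J$$
for large enough $C$. ∎
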